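# A Short Proof for Fully Non-convex Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem for SMART+, a proximal SVRG method with random snapshots and a weakly convex regularizer. It covers objective decrease, almost sure stationarity of limit points, and the expected stochastic first-order oracle (*SFO*) complexity $\mathcal O(n+n^{2/3}/\epsilon)$. The proof combines a one-step comparison with a triangle inequality for random sequences. It needs no Lyapunov function, supermartingale theorem, subdifferential calculus or boundedness of the iterates. The original statement requires three corrections, and we show by examples that each is necessary.

## 1 Introduction

The problem under study is

$$\min_{x\in\mathcal H}F(x):=f(x)+g(x),\qquad f=\frac1n\sum_{i=1}^n f_i,$$

with smooth losses $f_i$ and a non-smooth regularizer $g$, none of which need be convex. The note [1] proposed SMART+ for this problem. Our subject is its Theorem 1.

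For convex $g$, Reddi et al. [3] proved the $n^{2/3}$ complexity of ProxSVRG with a Lyapunov function, comparing each stochastic proximal step with the exact one. Li and Li [4] simplified that analysis, still with convex $g$ and epochs of fixed length. The short proofs for loopless and proximal SVRG in [6, 7] assume strong convexity.

For non-convex $g$, the closest work is that of Aravkin and Davis [2]. The three-part form of the theorem comes from their paper, as does the idea of measuring stationarity with a shortened step. Xu, Jin and Yang [5] allow general non-convex regularizers. They absorb the summed errors of the SARAH estimator into the summed squared steps, epoch by epoch, and obtain a rate in expectation.

We keep the comparison point of [3] and the idea of charging errors to steps from [4, 5]. The simplification is to do this once for the whole run, in a single norm, and to read all the almost sure claims from the same one-step inequality. Bounding sequence norms by one another is the small-gain method, used in distributed optimization in [8]. Our splitting of the noise term is standard; see, for example, [7, Lemma 2].

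| Task | Proof in [1] | This proof |
|---|---|---|
| One step | Five inequalities, then Young's inequality | Two minimality comparisons |
| Old snapshots | Componentwise recursions and a weighted Lyapunov function | One triangle inequality |
| Convergence of $F(x_k)$ | Supermartingale convergence theorem | A monotone real sequence |
| Stationarity | Convergence of values of $g$ and of subgradients | A limit in the one-step inequality |

Theorem 1 of [1] is false as printed, in three respects.

1. Its decrease inequality conditions on the past. It must be stated in total expectation.
2. It allows batch size $b\ge\sqrt n$. We take $b\ge n^{2/3}$, which is what the proof in [1] assumes and what its abstract requires.
3. Its constant $\gamma/12$ for the gradient mapping $\mathcal G_\gamma$ fails when the step size $\gamma$ is close to $1/\delta$, where $\delta$ measures the non-convexity of $g$. We prove the constant $\gamma(1-\gamma\delta)/2$, which is at least $\gamma/12$ for $\gamma\delta\le5/6$. For $\mathcal G_{0.9\gamma}$ we obtain $\gamma/12$ on the whole range of step sizes.

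The almost sure claims hold on that whole range, without the boundedness assumption of [1].

Sections 2 and 3 fix the setting. Section 4 contains the theorem, its proof and the counterexamples. Section 5 treats the online variant, and Section 6 concludes.

## 2 Preliminaries

Let $\mathcal H$ be a Euclidean space.

**Definition 1.** (*$\delta$-Non-Convex Function*) For $\delta\ge0$, we call $g$ $\delta$-non-convex if $g+\frac\delta2\|\cdot\|^2$ is convex. This is the derivative-free form of the definition in [1]. We read $1/0$ as $\infty$.

**Assumption 1.**

- Every $f_i$ has an $L$-Lipschitz gradient, with $L>0$.
- The function $g$ is proper, lower semicontinuous and $\delta$-non-convex.
- The objective $F$ has a minimizer $x^*$.

**Definition 2.** (*Proximal Operator and Gradient Mapping*) For $0<\eta\le1/\delta$, set

$$\operatorname{prox}_{\eta g}(x)=\arg\min_y\Big(g(y)+\frac1{2\eta}\|y-x\|^2\Big),\qquad \mathcal G_\eta(x)=\frac{x-\operatorname{prox}_{\eta g}(x-\eta\nabla f(x))}{\eta}.$$

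The minimizer exists and is unique when $\eta\delta<1$. When $\eta\delta=1$ we assume, as [1] does, that an oracle supplies it, with one fixed choice for each argument.

**Definition 3.** (*Stationarity and Accuracy*) A point $x$ is stationary if $0$ belongs to the limiting subdifferential of $F$ at $x$. It suffices that

$$F(x)\le F(z)+C\|z-x\|^2\qquad\text{for some $C$ and all $z$},$$

since $0$ is then a Fréchet subgradient by definition. A random point $\hat x$ is $\epsilon$-accurate for $\mathcal G_\eta$ if $\mathbb E\|\mathcal G_\eta(\hat x)\|^2\le\epsilon$.

One *SFO* call evaluates one gradient $\nabla f_i(x)$.

## 3 SMART+ Algorithm

**Algorithm 1** (SMART+, from [1]). Fix $\gamma>0$, an integer $b\le n$ and a point $x_0$. Put $q=b/n$, $\tilde x_0=x_0$ and $\mu_0=\nabla f(x_0)$. For $k=0,1,\dots$:

1. Draw $p_k$ uniformly from $[0,1]$. Draw a list $I_k$ of $b$ uniform indices from $\{1,\dots,n\}$, with replacement.
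2. If $p_k\le q$, *refresh*: set $\tilde x_{k+1}=x_k$ and $\mu_{k+1}=\nabla f(x_k)$. Otherwise keep $\tilde x_{k+1}=\tilde x_k$ and $\mu_{k+1}=\mu_k$.
3. Set $x_{k+1}=\operatorname{prox}_{\gamma g}(x_k-\gamma v_k)$, where
$$v_k=\mu_{k+1}+\frac1b\sum_{i\in I_k}\big(\nabla f_i(x_k)-\nabla f_i(\tilde x_{k+1})\big).$$

When stopped after iteration $T$, the method outputs a uniformly chosen $\hat x$ among $x_0,\dots,x_T$.

**Assumption 2.** (*Independence*) All draws are mutually independent.

We write $\mathcal F_k$ for the history before iteration $k$, and put

$$\Delta=F(x_0)-F(x^*),\qquad \bar x_{k+1}=\operatorname{prox}_{\gamma g}(x_k-\gamma\nabla f(x_k)).$$

Each iterate takes finitely many values, so no question of integrability arises.

## 4 Convergence Results

**Theorem 1.** (*Convergence Results*) Let Assumptions 1 and 2 hold, and let

$$n^{2/3}\le b\le n,\qquad 0<\eta\le\gamma\le\min\Big\{\frac1\delta,\frac1{12L}\Big\},\qquad c_\eta:=\eta-\frac{\eta^2}2\Big(\delta+\frac1\gamma\Big)\ge0.$$

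- **Objective Decrease.** Almost surely $F(x_k)$ has a finite limit $F_\infty$. For every $T$,
$$\mathbb EF(x_{T+1})\le F(x_0)-c_\eta\sum_{k=0}^T\mathbb E\|\mathcal G_\eta(x_k)\|^2 .$$
- **Limit Points are Stationary.** Almost surely $F(\bar x_k)\to F_\infty$, and all limit points of $(\bar x_k)$ are stationary.
- **Convergence Rate.** For every $T$,
$$c_\eta\,\mathbb E\|\mathcal G_\eta(\hat x)\|^2\le\frac{\Delta}{T+1}.$$
If $c_\eta\ge\gamma/12$, an $\epsilon$-accurate point for $\mathcal G_\eta$ costs at most $4n+36b\Delta/(\gamma\epsilon)$ *SFO* calls in expectation.

Note that

$$c_\gamma=\frac\gamma2(1-\gamma\delta),\qquad c_{0.9\gamma}\ge0.09\gamma>\frac\gamma{12}.$$

The complexity $\mathcal O(n+(L+\delta)b\Delta/\epsilon)$ therefore holds for $\mathcal G_\gamma$ with $\gamma=\min\{\frac5{6\delta},\frac1{12L}\}$, and for $\mathcal G_{0.9\gamma}$ with $\gamma=\min\{\frac1\delta,\frac1{12L}\}$. Taking $b=\lceil n^{2/3}\rceil$ gives the bound in the abstract.

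### 4.1 Outline of Proofs

Denote the step, the gradient error and the comparison point by

$$d_k=x_{k+1}-x_k,\qquad e_k=v_k-\nabla f(x_k),\qquad z_k=x_k-\eta\,\mathcal G_\eta(x_k).$$

The exact step $\bar x_{k+1}$ minimizes the model

$$M_k(z)=f(x_k)+\langle\nabla f(x_k),z-x_k\rangle+g(z)+\frac1{2\gamma}\|z-x_k\|^2 .$$

The linearization of $f$ errs by at most $\frac L2\|z-x_k\|^2$, and $\frac L2\le\frac1{24\gamma}$. Hence

$$F(z)+\frac{11}{24\gamma}\|z-x_k\|^2\le M_k(z)\le F(z)+\frac1\gamma\|z-x_k\|^2. \tag{1}$$

We measure a random sequence $u=(u_0,\dots,u_T)$ by its $L^2$ norm

$$\|u\|_T=\Big(\sum_{k=0}^T\mathbb E\|u_k\|^2\Big)^{1/2}.$$

The theorem follows from two lemmas, proved in Section 4.4.

**Lemma 1.** (*One Step*) For all $k$ and all $z\in\mathcal H$,

$$F(x_{k+1})+\frac{11}{24\gamma}\|d_k\|^2\le M_k(z)+\langle e_k,z-x_{k+1}\rangle. \tag{2}$$

Moreover, $M_k(z_k)\le F(x_k)-c_\eta\|\mathcal G_\eta(x_k)\|^2$.

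**Lemma 2.** (*Error Bound*) We have $\mathbb E(e_k\mid\mathcal F_k)=0$ for all $k$, and $\|e\|_T\le2L\|d\|_T$ for all $T$.

Each claim of the theorem corresponds to one choice of $z$ in (2).

### 4.2 Proof of the Decrease and the Rate

Take $z=z_k$ in (2). Its last term equals $\langle e_k,z_k-x_k\rangle-\langle e_k,d_k\rangle$. The first product has mean zero, because $z_k$ is a function of $x_k$. By Cauchy–Schwarz and Lemma 2, the second satisfies

$$-\sum_{k=0}^T\mathbb E\langle e_k,d_k\rangle\le\|e\|_T\|d\|_T\le\frac1{6\gamma}\|d\|_T^2 .$$

Insert the bound on $M_k(z_k)$, take expectations and sum over $k$. Since $\frac{11}{24}-\frac16\ge\frac14$, we get

$$\mathbb EF(x_{T+1})+c_\eta\sum_{k=0}^T\mathbb E\|\mathcal G_\eta(x_k)\|^2+\frac1{4\gamma}\|d\|_T^2\le F(x_0). \tag{3}$$

This proves the decrease inequality. Together with $F(x_{T+1})\ge F(x^*)$, it also proves the rate.

Initialization costs $n$ calls, and an iteration costs at most $2b+qn=3b$ calls on average. Taking $T=\lfloor12\Delta/(\gamma\epsilon)\rfloor$ gives the stated complexity.

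### 4.3 Proof of the Almost Sure Claims

By (3) and Lemma 2, the series $\sum\mathbb E\|d_k\|^2$ and $\sum\mathbb E\|e_k\|^2$ converge. (If $F(x_0)=\infty$, keep the finite number $M_0(z_0)$ in the first term of the sum leading to (3).) A refresh gives $x_{k+1}=\bar x_{k+1}$, so $q\,\mathbb E\|\bar x_{k+1}-x_k\|^2\le\mathbb E\|d_k\|^2$. Thus, almost surely,

$$\sum_k\big(\|d_k\|^2+\|e_k\|^2+\|\bar x_{k+1}-x_k\|^2\big)<\infty .$$

Fix such an outcome. By (1) and (2), for every $z$,

$$F(x_{k+1})\le F(z)+\frac1\gamma\|z-x_k\|^2+\langle e_k,z-x_{k+1}\rangle. \tag{4}$$

- Take $z=x_k$. Then $F(x_{k+1})\le F(x_k)+\|e_k\|\|d_k\|$. The sequence $F(x_k)+\sum_{t\ge k}\|e_t\|\|d_t\|$ is therefore non-increasing and bounded below. Its tail sum tends to zero, so $F(x_k)$ has a finite limit $F_\infty$.
- Take $z=\bar x_{k+1}$. Then $F(x_{k+1})\le F(\bar x_{k+1})+o(1)$. Also $F(\bar x_{k+1})\le M_k(\bar x_{k+1})\le M_k(x_k)=F(x_k)$. Hence $F(\bar x_{k+1})\to F_\infty$.
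- Keep $z$ fixed, and follow a subsequence on which $\bar x_{k+1}\to\bar x$. On it, $x_k$ and $x_{k+1}$ also tend to $\bar x$. Lower semicontinuity turns (4) into $F(\bar x)\le F(z)+\frac1\gamma\|z-\bar x\|^2$. As $z$ is arbitrary, $\bar x$ is stationary. ∎

### 4.4 Proof of Lemmas 1 and 2

#### 4.4.1 Proof of Lemma 1

The point $x_{k+1}$ minimizes $M_k+\langle e_k,\cdot\rangle$. Comparing it with $z$ and using the left side of (1) gives (2).

The point $z_k$ minimizes $\varphi=M_k+(\frac1{2\eta}-\frac1{2\gamma})\|\cdot-x_k\|^2$, which is convex with strong convexity modulus $\frac1\eta-\delta\ge0$. Therefore

$$F(x_k)=\varphi(x_k)\ge\varphi(z_k)+\frac12\Big(\frac1\eta-\delta\Big)\|z_k-x_k\|^2=M_k(z_k)+c_\eta\|\mathcal G_\eta(x_k)\|^2 .\qquad∎$$

#### 4.4.2 Proof of Lemma 2

Put $w_k=x_k-\tilde x_{k+1}$. Every vector $\nabla f_i(x_k)-\nabla f_i(\tilde x_{k+1})$ has norm at most $L\|w_k\|$. Given $\mathcal F_k$ and $p_k$, the error $e_k$ is the average of $b$ independent samples of these vectors, minus its mean. So $\mathbb E(e_k\mid\mathcal F_k)=0$ and $\|e\|_T\le L\|w\|_T/\sqrt b$.

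We have $w_0=0$. Further, $w_{k+1}$ equals $0$ if $p_{k+1}\le q$, and equals $w_k+d_k$ otherwise. Since $p_{k+1}$ is independent of $w_k+d_k$, the triangle inequality gives

$$\|w\|_T\le\sqrt{1-q}\,\|w+d\|_T\le\Big(1-\frac q2\Big)\big(\|w\|_T+\|d\|_T\big).$$

Thus $\|w\|_T\le\frac2q\|d\|_T$. The lemma follows because $q\sqrt b=b^{3/2}/n\ge1$. ∎

### 4.5 Necessity of the Corrections

The proof of Theorem 1 is complete. The examples below only justify the three changes to the statement in [1]. Each uses its step size $\gamma=\min\{\frac1\delta,\frac1{12L}\}$.

**Example 1.** (*Conditional Decrease Fails*) On $\mathbb R$, take $n=4$, $b=3$, $f_1=f_2=f_3=x^2/2$ and $f_4=g=0$. Then $F=3x^2/8$ and $\gamma=1/12$. Start at $x_0=1$.

With positive probability, the first 48 iterations never refresh and sample only the index 4. In that case each uses $v_k=3/4$, so $x_{48}=-2$ and $\mathbb E(x_{49}\mid\mathcal F_{48})=-15/8$. Jensen's inequality gives $\mathbb E(F(x_{49})\mid\mathcal F_{48})>F(x_0)$ on this event.

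**Example 2.** (*The Batch Size $\sqrt n$ Fails*) Let $b\ge24$ be even and $n=b^2$. For $x=(s,t)\in\mathbb R^2$, take

$$f_i(s,t)=\frac{12}bs^2+\frac12t^2+(-1)^ist,\qquad g=0,\qquad x_0=(\sqrt b,0).$$

We may take $L=2$ and $\gamma=1/24$, and we have $\Delta=12$. Put $r=1-1/b$, so that $\frac14\le r^b\le\frac12$. The average $\xi_k$ of $(-1)^i$ over $I_k$ has mean $0$ and variance $1/b$. The iteration reads

$$s_{k+1}=rs_k-\gamma\xi_k(t_k-\tilde t_{k+1}),\qquad t_{k+1}=(1-\gamma)t_k-\gamma\xi_k(s_k-\tilde s_{k+1}).$$

Conditionally on all the $p_j$, the mean of $s_k$ is therefore $\sqrt b\,r^k$.

Let $b\le k<2b$. With probability $r^b\ge\frac14$, none of the iterations $k-b+1,\dots,k$ refreshes. Then $\tilde x_{k+1}=x_\tau$ for an index $\tau\le k-b$ determined by the $p_j$. The conditional mean of $\tilde s_{k+1}-s_k$ is then at least $\sqrt b\,r^{k-b}(1-r^b)\ge\sqrt b/8$. Hence

$$\mathbb E\|\mathcal G_\gamma(x_{k+1})\|^2\ge\mathbb Et_{k+1}^2\ge\frac{\gamma^2}b\,\mathbb E(s_k-\tilde s_{k+1})^2\ge\frac{\gamma^2}{256}.$$

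Since $\mathcal G_\gamma(x_0)\ne0$, a sufficiently small $\epsilon$ forces $T\ge2b$. Accuracy then requires $T+1\ge\gamma^2b/(256\epsilon)$. The cost is $\Omega(n/\epsilon)$, which contradicts the printed bound $\mathcal O(n+\sqrt n/\epsilon)$.

**Example 3.** (*The Constant Degenerates as $\gamma\delta\to1$*) Let $m\ge3$ be an integer, $n=m^3$, $b=m^2$ and $\alpha=\frac1{12n}$. On $\mathbb R$, take $f_i=\alpha x^2/2$ for $i<n$, take $f_n=-(n-1)\alpha x^2/2$, and let

$$g(x)=\begin{cases}-x,&-1\le x\le0,\\ -\alpha x-\frac{1-\alpha}2x^2,&0\le x\le1,\\ +\infty,&\text{otherwise.}\end{cases}$$

Then $f=0$, and we may take $L=1/12$ and $\delta=1-\alpha$. Thus $\gamma=1<1/\delta$.

The derivative of $g(y)+\frac12(y-u)^2$ is $y-1-u$ on $(-1,0)$ and $\alpha(y-1)-u$ on $(0,1)$. So $\operatorname{prox}_g(u)=0$ for $u\in[-1,-\alpha]$, while $\operatorname{prox}_g(0)=1$. In particular $|\mathcal G_1(0)|=1$.

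Start at $x_0=-1$, so that $\Delta\le2$ and $(x_1,\tilde x_1)=(0,-1)$. From this state, an iteration that neither refreshes nor samples the index $n$ has $v_k=\alpha$ and leaves the state unchanged. This has probability at least $1-2/m$. Consequently

$$\sum_{k\ge1}\mathbb E|\mathcal G_1(x_k)|^2\ge\sum_{j\ge0}\Big(1-\frac2m\Big)^j=\frac m2 .$$

The printed rate would bound this sum by $24$, which is false for $m>48$. Letting $m$ grow shows that no positive absolute constant can replace $1/12$. As $g$ is also $1$-non-convex, the example covers $\gamma\delta=1$ too.

The corresponding gap in [1] is in the proof of its Lemma 2. It uses the proximal descent coefficient $1/\gamma$, whereas $\delta$-non-convexity gives only $1/\gamma-\delta/2$. With this repair, that calculation yields the constant $c_\gamma-5L\gamma^2$, which is smaller than ours.

## 5 Online Variant

The online method of [1] replaces each full gradient, including $\mu_0$, by an average over $B\le n$ fresh indices drawn without replacement. It refreshes with probability $q=b/B$.

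**Assumption 3.** (*Bounded Variance*) For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$, where $\sigma>0$.

**Theorem 2.** (*Online Convergence*) Let Assumptions 1–3 hold and $B^{2/3}\le b\le B$. Let $\eta,\gamma$ be as in Theorem 1, with $c_\eta\ge\gamma/12$. Then

$$\mathbb E\|\mathcal G_\eta(\hat x)\|^2\le\frac{24\Delta}{\gamma(T+1)}+\frac{168\sigma^2}B .$$

For $n$ large enough, choose $B=\lceil336\sigma^2/\epsilon\rceil$, a constant factor more than in [1]. With $b=\lceil B^{2/3}\rceil$ and $T=\lfloor48\Delta/(\gamma\epsilon)\rfloor$, the output is $\epsilon$-accurate. Its expected cost is at most $B+3b(T+1)=\mathcal O(\epsilon^{-5/3})$.

### 5.1 Proof of Theorem 2

Put $\beta_k=\mu_{k+1}-\nabla f(\tilde x_{k+1})$. A fresh batch has mean square error at most $\sigma^2/B$, and the decision to refresh is independent of the past. By induction, $\mathbb E\|\beta_k\|^2\le\sigma^2/B$.

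Lemma 1 is unchanged. The proof of Lemma 2 applies to $e_k-\beta_k$, since again $q\sqrt b\ge1$. The only new term in Section 4.2 is

$$\langle\beta_k,z_k-x_{k+1}\rangle=-\langle\beta_k,\eta\mathcal G_\eta(x_k)+d_k\rangle\le\frac\gamma{24}\|\mathcal G_\eta(x_k)\|^2+\frac1{4\gamma}\|d_k\|^2+7\gamma\|\beta_k\|^2,$$

where we used Young's inequality and $\eta\le\gamma$. Adding the expected sum of these terms to the right side of (3) gives

$$\frac\gamma{24}\sum_{k=0}^T\mathbb E\|\mathcal G_\eta(x_k)\|^2\le\Delta+\frac{7\gamma(T+1)\sigma^2}B .\qquad∎$$

## 6 Conclusion

Over a whole run of SMART+, the gradient errors have norm at most $2L$ times that of the steps. This fact and the minimality of the proximal step give the decrease, the rate and the almost sure behavior. The corrected theorem retains the $\mathcal O(n+n^{2/3}/\epsilon)$ complexity announced in [1]. We have not determined the largest value of $\gamma\delta$ for which the particular constant $\gamma/12$ is valid for $\mathcal G_\gamma$. It is at least $5/6$ and less than $1$.
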